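# Functional Multi Layer Perceptrons With One Neuron Per Weight Function

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In this paper, we ask how small the numerical networks that represent the weights of a functional Multi Layer Perceptron can be. For curves observed under an atomless, compactly supported measure on the line, we show that one logistic neuron per weight function gives universal approximation on every finite dimensional space of inputs, however large. The proof rests on an algebraic independence theorem. We then find two exact limits of this phenomenon, both for the Lebesgue measure. On an interval, one logistic neuron is universal on a Denjoy–Carleman ball of smooth curves if and only if the class is quasi-analytic. On a cube of dimension at least two, one hidden layer of $h$ logistic neurons is universal on all input spaces of dimension $2h$, but not on all those of dimension $2h+1$. Finally, with the erf, arctan or GELU activation, no fixed $h$ is enough for polynomial curves of all degrees.**

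## I. Introduction

When the input of a neuron is a curve or an image, its weight is a function, and this function has to be described by finitely many numbers. Rossi, Conan-Guez and Fleuret [1] proposed to compute it with a small numerical Multi Layer Perceptron (MLP) embedded in the neuron. The resulting functional MLP was studied further in [2], and the same idea underlies the adaptive basis layers of [3].

There is a wide gap between the theory of this model and its use. The universal approximation result of [1], which builds on [4], takes the weight functions from a dense set, so the embedded networks are allowed to grow without bound. Related results for general input spaces use a dense set of directions [5] or a family closed under addition [6]. In contrast, the embedded networks in the experiments of [1] have one or three hidden neurons.

Density does not explain why such small networks could be enough. Networks of fixed size can be dense when their activation is built for that purpose [7], [8], but they are not uniformly dense with the logistic function and other usual activations [9]. On a finite dimensional input space, density is not necessary: it is enough that the weights satisfy no polynomial equation [10], [11]. This criterion has to be checked for each input space, however, and one would expect a family with three parameters to fail it on some space of large dimension.

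In this paper, we show that for curves, under an atomless measure with compact support, a single logistic neuron never fails the criterion. The reason is that the logistic function has infinitely many complex poles. We also give sharp limits to this result, in terms of smoothness for infinite dimensional sets of curves and in terms of dimension for spaces of images.

We first recall the model, then state the results and illustrate them on examples and counterexamples. The proofs come after the conclusion.

## II. Functional Multi Layer Perceptrons

### A. The model

Let $\mu$ be a finite positive Borel measure with compact support in $\mathbb R^n$, and write $\langle f,g\rangle=\int fg\,d\mu$. Inputs belong to $L^1(\mu)$. This covers every $L^p(\mu)$, since a compact subset of $L^p(\mu)$ is compact in $L^1(\mu)$, with the same topology.

Throughout the paper, $T:\mathbb R\to\mathbb R$ is continuous and is not a polynomial. Given a set $M$ of continuous functions, a functional MLP with weights in $M$ computes

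$$H(g)=\sum_{i=1}^k a_i\,T\big(b_i+\langle f_i,g\rangle\big),\qquad f_i\in M, \tag{1}$$

where $k$ and the real numbers $a_i,b_i$ are arbitrary. We say that $M$ is *universal on a compact set* $K$ if these functions are uniformly dense in $C(K)$. It is *universal on a finite dimensional space* $E$ if it is universal on each compact subset of $E$.

### B. Embedded networks

An embedded MLP with one hidden layer of $h\ge1$ neurons and activation $\sigma$ gives the set of weights

$$M_h=\Big\{x\mapsto c_0+\sum_{j=1}^h c_j\,\sigma(u_j\cdot x+v_j)\Big\}, \tag{2}$$

where $u_j\in\mathbb R^n$ and $c_j,v_j\in\mathbb R$. We keep $h$ fixed and let only $k$ grow. The set $M_h$ is not a vector space, and each neuron in equation 1 sees only one of its elements.

We call $\sigma:\mathbb R\to\mathbb R$ *admissible* if it extends to a meromorphic function on $\mathbb C$ with infinitely many simple poles. The logistic function $1/(1+e^{-z})$, the function $\tanh z$ and the SiLU function $z/(1+e^{-z})$ are admissible. The first two give the same sets $M_h$.

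## III. Theoretical results

### A. Finite dimensional input spaces

Let $E\subset L^1(\mu)$ have a basis $g_1,\dots,g_N$. We use the following hypothesis.

**(P)** *There is $\theta\in\mathbb R^n$ such that, for each nonzero $g\in E$, the image of the signed measure $g\mu$ under $x\mapsto\theta\cdot x$ has infinite support.*

When $n=1$ and $\mu$ has no atom, **every** space $E$ satisfies (P). No regularity is asked of the curves.

**Theorem 1.** *Let $\sigma$ be admissible and let $E$ satisfy (P). Then the functions*

$$L_l(u,v)=\int\sigma(u\cdot x+v)\,g_l(x)\,d\mu(x),\qquad 1\le l\le N,$$

*are algebraically independent: if $P$ is a polynomial and $P(L_1,\dots,L_N)$ vanishes on a nonempty open subset of $\mathbb R^{n+1}$, then $P=0$.*

*Proof:* See section VI-B. ■

**Corollary 1.** *Under the hypotheses of theorem 1, the following statements hold.*

1. *For each nonempty open set $U\subset\mathbb R^{n+1}$, the set of weights $c\,\sigma(u\cdot x+v)$ with $|c|\le1$ and $(u,v)\in U$ is universal on $E$.*
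2. *Assume that $T$ is $C^\infty$. Let $D\ge0$ be an integer and $k=\binom{N+D}{N}$. For Lebesgue almost every choice of $(u_i,v_i)_{i\le k}$, every compact $K\subset E$ and every $\Phi\in C(K)$,*

$$\inf_H\|\Phi-H\|_{C(K)}\le\inf_{\deg R\le D}\|\Phi-R\|_{C(K)}. \tag{3}$$

*Here $R$ ranges over polynomials on $E$, and $H$ ranges over functional MLP with $k$ neurons and weights $c_i\sigma(u_i\cdot x+v_i)$, $|c_i|\le1$.*

*Proof:* See section VI-B. ■

For curves and an atomless $\mu$, one regressor with three parameters in a compact set therefore serves for all finite dimensional input spaces. Slopes and thresholds can even be drawn at random from a density and never trained.

If $\Phi$ is $C^r$ on a ball of $E$, equation 3 and Jackson's theorem give an error $O(k^{-r/N})$. This is the order obtained by Mhaskar [13] with unrestricted weights. It is reached here with five parameters per functional neuron, instead of $N+2$. We obtain no bound on the coefficients $a_i$.

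### B. Smooth curves

Since compact sets are close to finite dimensional ones, it is natural to expect corollary 1 to extend to all of them. It does not. Let $(B_j)_{j\ge0}$ be a positive log-convex sequence, and consider the Denjoy–Carleman ball

$$K_B=\{g\in C^\infty[0,1]:\ \|g^{(j)}\|_\infty\le B_j\ \text{ for all } j\ge0\}.$$

By the Arzelà–Ascoli theorem, $K_B$ is compact in $C^\infty[0,1]$. It is therefore compact in $L^1$, with the same topology.

**Theorem 2.** *Let $\mu$ be the Lebesgue measure on $[0,1]$ and let $\sigma$ be the logistic function or $\tanh$. Then $M_1$ is universal on $K_B$ if and only if*

$$\sum_{j\ge1}\frac{B_{j-1}}{B_j}=\infty. \tag{4}$$

*When the series converges, the functional $g\mapsto\big(\int_0^1x^2g(x)\,dx\big)^4$ is not a uniform limit on $K_B$ of functional MLP with weights in $M_1$.*

*Proof:* See section VI-C. ■

Equation 4 is the classical condition for quasi-analyticity. One neuron is thus enough for analytic curves, where $B_j=C\rho^jj!$. It is not enough for the Gevrey bounds $B_j=C(j!)^s$ with $s>1$. Nor is it enough for a Hölder or Sobolev ball centered at zero, since such a ball contains a Gevrey ball. Closer to the boundary, universality holds for $B_j=\prod_{i\le j}i\log(i+1)$ and fails for $B_j=\prod_{i\le j}i\log^2(i+1)$.

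### C. Images

When $n\ge2$, hypothesis (P) can fail, and the dimension of the input space matters.

**Theorem 3.** *Let $n\ge2$, let $\mu$ be the Lebesgue measure on $[0,1]^n$ and let $\sigma$ be admissible.*

1. *$M_h$ is universal on every space $E$ of dimension at most $2h$.*
2. *There is a space of polynomials of dimension $2h+1$ on which $M_h$ is not universal.*
3. *On any finite dimensional $E$, the set $M_h$ is universal if and only if the set of all sums $\sum_{j\le h}\varphi_j(\theta_j\cdot x)$, with arbitrary continuous $\varphi_j$ and unit vectors $\theta_j$, is universal.*

*Proof:* See section VI-D. ■

To handle all image spaces of dimension $N$, an embedded layer needs exactly $\lceil N/2\rceil$ neurons. The third statement shows that a better activation would not help. The only obstacle is the number of directions from which a weight function views the image.

## IV. Examples

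### A. The experiments of [1]

In the function discrimination task of [1], the noiseless curves are shifted sinusoids with two possible frequencies. They lie in a space of dimension four, to which corollary 1 applies.

In the circle counting task, $E$ is spanned by the indicator functions of five equal discs inside the unit square. The first statement of theorem 3 covers embedded networks with three hidden neurons, but one is already enough. Choose a direction $\theta$ in which the five centers have distinct projections. The projected densities are distinct translates of one compactly supported function, so they are linearly independent and (P) holds. With an admissible activation, the smallest embedded network used in [1] is thus universal on $E$.

### B. Other activations and grids

The hypotheses on $\sigma$ and on $E$ cannot be removed from corollary 1, even if $h$ neurons are allowed.

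**Proposition 1.** *Let $n=1$ and $h\ge1$.*

1. *Let $\mu$ be the Lebesgue measure on $[0,1]$. If $\sigma$ is $\operatorname{erf}$, $\arctan$ or the GELU function $z(1+\operatorname{erf}(z/\sqrt2))/2$, then $M_h$ is not universal on the polynomials of degree at most $7h+1$.*
2. *If $\sigma$ is logistic and $\mu$ is uniform on $\{0,1,\dots,3h+1\}$, then $M_h$ is not universal on $L^1(\mu)$.*

*Proof:* See section VI-E. ■

After rescaling, the graphs of $\tanh$ and $\operatorname{erf}$ are very close. Yet one $\tanh$ neuron serves for polynomial curves of every degree, while no fixed number of $\operatorname{erf}$ neurons in one layer does.

## V. Conclusion

We have shown that, on finite dimensional spaces of curves with an atomless, compactly supported measure, the dense set of weights of [1] can be replaced by a single logistic neuron. For the Lebesgue measure, we have also found where this stops: at quasi-analyticity for Denjoy–Carleman balls of curves, and at dimension $2h$ for images and $h$ embedded neurons.

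These results concern the one hidden layer model of equation 1 with exact integrals. They say nothing about sampling errors or training. We also leave open whether $M_h$, for a fixed $h\ge2$ and the logistic activation, can be universal on a ball $K_B$ that is not quasi-analytic.

## VI. Proofs

We use the following result of [12]: if $\varphi:\mathbb R\to\mathbb R$ is continuous and is not a polynomial, the functions $\varphi(u\cdot x+v)$ span a dense subspace of $C(\mathbb R^n)$ for uniform convergence on compact sets.

### A. Two lemmas

The two lemmas are versions of the two halves of the Vostrecov–Kreines criterion [10], [11]. The first uses the small weight argument of [12], [13]. For a space $E$ with basis $g_1,\dots,g_N$, put $\lambda(f)=(\langle f,g_l\rangle)_{l\le N}$.

**Lemma 1.** *Let $k=\binom{N+D}{N}$ and assume that the matrix $(\lambda(f_i)^\alpha)_{i\le k,\,|\alpha|\le D}$ is invertible. Then each polynomial of degree at most $D$ on $E$ is a locally uniform limit of functional MLP with weights $\varepsilon f_i$, $0<\varepsilon\le1$. If $T$ is $C^\infty$, one neuron for each $f_i$ is enough.*

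*Proof:* Assume first that $T$ is $C^\infty$ and that $T^{(D)}$ is not identically zero. On an interval where $T^{(D)}$ does not vanish, the lower derivatives have finitely many zeros. Hence there is $b$ with $T^{(j)}(b)\ne0$ for all $j\le D$.

Given $|\beta|\le D$, choose the $a_i$ so that $\sum_ia_i\lambda(f_i)^\alpha$ is $1$ for $\alpha=\beta$ and $0$ for all other $|\alpha|\le D$. For $g=\sum t_lg_l$ in a bounded set, Taylor's formula gives

$$\varepsilon^{-|\beta|}\sum_ia_iT\big(b+\varepsilon\langle f_i,g\rangle\big)=\frac{T^{(|\beta|)}(b)}{\beta!}\,t^\beta+O(\varepsilon).$$

Linear combinations over $\beta$ use the same $k$ neurons.

If $T$ is only continuous, some convolution of $T$ with a smooth compactly supported function has a nonzero derivative of order $D$, since otherwise $T$ would be a polynomial. This convolution is a locally uniform limit of linear combinations of translates of $T$, and the first case applies to it. ■

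If no nonzero polynomial vanishes on $\lambda(M_h)$, suitable $f_i\in M_h$ exist for every $D$, and $M_h$ is universal on $E$ by the Weierstrass theorem. If a polynomial does vanish on $\lambda(M_h)$, so do its homogeneous components, because $M_h$ is stable under multiplication by scalars.

**Lemma 2.** *Let $(e_l)_{l\in I}$ be a finite or countable family with $\sum\|e_l\|_1<\infty$, and let $K_0=\{\sum t_le_l:|t_l|\le1\}$. Let $d\ge1$ and, for continuous $f$, let*

$$\Psi(f)=\sum_{|\alpha|=d}p_\alpha\prod_l\langle f,e_l\rangle^{\alpha_l},\qquad\text{with }\sum|p_\alpha|<\infty .$$

*If $\Psi$ vanishes on $M$ and $\Psi(f_0)\ne0$, then $g\mapsto\langle f_0,g\rangle^d$ is not a uniform limit on $K_0$ of functional MLP with weights in $M$.*

*Proof:* Let $\chi$ be a smooth probability density supported in $(-1,1)$. The product measures $m_\alpha=\bigotimes_l\chi^{(\alpha_l)}(t_l)\,dt_l$ on $[-1,1]^I$, for $|\alpha|=d$, have uniformly bounded total variation. Thus $m=\sum p_\alpha m_\alpha$ is a finite signed measure.

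Write $g_t=\sum t_le_l$, and let $m_0$ be the product probability measure obtained for $\alpha=0$. For smooth $\varphi$, integration by parts gives

$$\int\varphi(\langle f,g_t\rangle)\,dm(t)=(-1)^d\,\Psi(f)\int\varphi^{(d)}(\langle f,g_t\rangle)\,dm_0(t).$$

For $f\in M$ the left side is zero. By uniform approximation, this remains true for continuous $\varphi$, so $m$ annihilates every functional MLP. For $f=f_0$ and $\varphi(s)=s^d$, the left side is $(-1)^dd!\,\Psi(f_0)$. The approximation error is therefore at least $d!\,|\Psi(f_0)|/\|m\|$. ■

When $(e_l)$ is a basis of $E$, the map $\lambda$ sends the continuous functions onto $\mathbb R^N$. In that case a suitable $f_0$ exists as soon as the $p_\alpha$ are not all zero.

### B. Proof of theorem 1 and corollary 1

As in the proof of Hölder's theorem on the Gamma function [15], we start from a minimal relation and derive a smaller one. Here, we lower the degree by removing one pole from the activation.

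*Step 1: reduction.* Let $\nu_l$ be the image of $g_l\mu$ under $x\mapsto\theta\cdot x$. After rescaling $\theta$, these measures are supported in $[-1,1]$. By (P), applied to real and imaginary parts, no nontrivial complex linear combination of the $\nu_l$ has finite support.

Let $\mathcal S$ be the set of all meromorphic functions on $\mathbb C$ with infinitely many simple poles. For $\tau\in\mathcal S$, let $\mathcal D_\tau$ be the open set of $(u,v)\in\mathbb C^2$ such that the segment $\{ux+v:-1\le x\le1\}$ contains no pole of $\tau$. This set is connected: we can shrink $u$ to $0$ inside it, and then move $v$ in the complement of the poles. The map

$$L^\tau(u,v)=\Big(\int\tau(ux+v)\,d\nu_l(x)\Big)_{l\le N}$$

is holomorphic on $\mathcal D_\tau$. We will show that there is no pair $(\tau,P)$, with $\tau\in\mathcal S$ and $0\ne P\in\mathbb C[u,v,X_1,\dots,X_N]$, such that

$$P\big(u,v,L^\tau(u,v)\big)=0\quad\text{on }\mathcal D_\tau. \tag{5}$$

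This implies the theorem. Indeed, a relation between the $L_l$ on an open set holds on all of $\mathbb R^{n+1}$ by real analyticity. Restricting it to slopes proportional to $\theta$ gives equation 5 for $\tau=\sigma$ on $\mathbb R^2$, and hence on $\mathcal D_\sigma$.

Suppose that such pairs exist. Among all of them, choose one for which the degree $d$ of $P$ in $X$ is minimal. Clearly $d\ge1$. Let $P_d$ be the part of $P$ that has degree $d$ in $X$.

*Step 2: isolating a pole.* For complex $s$ with $|s|>1$, put

$$\gamma_l(s)=\int\frac{d\nu_l(x)}{x-s},\qquad\gamma=(\gamma_1,\dots,\gamma_N).$$

Let $p$ be any simple pole of $\tau$, with residue $r$, and let $\eta$ be its distance to the other poles. The function $\tilde\tau(z)=\tau(z)-r/(z-p)$ still belongs to $\mathcal S$. For $|s|>1$ and $0<|u|<\eta/(1+|s|)$, the point $(u,p-us)$ lies in $\mathcal D_\tau$, and

$$L^\tau(u,p-us)=\frac ru\,\gamma(s)+\Lambda(u,s),\qquad\Lambda(u,s)=L^{\tilde\tau}(u,p-us).$$

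Since $\tilde\tau$ is holomorphic in the disc $|z-p|<\eta$,

$$\Lambda_l(u,s)=\sum_{j\ge0}\frac{\tilde\tau^{(j)}(p)}{j!}\,u^j\int(x-s)^j\,d\nu_l(x).$$

The key point is that the coefficient of each power of $u$ is a *polynomial* in $s$.

Taylor's formula in $X$ turns equation 5 into

$$\sum_{|\alpha|\le d}\gamma(s)^\alpha\,Q_\alpha\big(u,s,\Lambda(u,s)\big)=0,$$

where

$$Q_\alpha(u,s,X)=\frac{(r/u)^{|\alpha|}}{\alpha!}\,(\partial_X^\alpha P)(u,p-us,X).$$

Each $Q_\alpha(u,s,\Lambda(u,s))$ is a convergent Laurent series $\sum_jq_{\alpha,j}(s)u^j$ with $q_{\alpha,j}\in\mathbb C[s]$. Comparing powers of $u$, we get

$$\sum_{|\alpha|\le d}q_{\alpha,j}\,\gamma^\alpha=0\qquad\text{for every }j. \tag{6}$$

*Step 3: lowering the degree.* Let $\mathcal V$ be the vector space spanned by the $\gamma^\alpha$, $|\alpha|\le d$, over the field $\mathbb C(s)$ of rational functions. It contains the constant $1$ and does not depend on $p$. Let $\Theta:\mathcal V\to\mathbb C(s)$ be any $\mathbb C(s)$-linear map with $\Theta(1)=0$.

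We apply $\Theta$ to equation 6, multiply by $u^j$ and sum over $j$. Away from the finitely many poles of the functions $\Theta(\gamma^\alpha)$, this gives $Q(u,s,\Lambda(u,s))=0$, where

$$Q(u,s,X)=\sum_{1\le|\alpha|\le d}\Theta(\gamma^\alpha)(s)\,Q_\alpha(u,s,X).$$

The term $\alpha=0$ has disappeared, so $Q$ has degree at most $d-1$ in $X$. Substitute $s=(p-v)/u$ and clear denominators. We obtain a polynomial relation between $u$, $v$ and $L^{\tilde\tau}(u,v)$ on a nonempty open set, and hence on $\mathcal D_{\tilde\tau}$. By minimality of $d$, we must have $Q=0$. In particular, its part of degree $d-1$ vanishes:

$$\sum_{l=1}^N\Theta(\gamma_l)\Big(\frac{p-v}{u}\Big)\,\frac{\partial P_d}{\partial X_l}(u,v,X)=0. \tag{7}$$

This identity of rational functions holds for every simple pole $p$ and every $\Theta$ as above.

*Step 4: varying the pole.* Choose $(u_0,v_0,X^0)$ with $u_0\ne0$ such that the numbers $y_l=\partial_{X_l}P_d(u_0,v_0,X^0)$ are not all zero. Put $\Gamma=\sum y_l\gamma_l$ and $\nu=\sum y_l\nu_l$.

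By equation 7, the rational function $\Theta(\Gamma)$ vanishes at all but finitely many of the points $(p-v_0)/u_0$. There are infinitely many such points, so $\Theta(\Gamma)=0$. Since this holds for every linear form $\Theta$ with $\Theta(1)=0$, the function $\Gamma$ is rational.

Let $q$ be a nonzero polynomial such that $q\Gamma$ is a polynomial. Then

$$\int\frac{q(x)\,d\nu(x)}{x-s}=q(s)\Gamma(s)+\int\frac{q(x)-q(s)}{x-s}\,d\nu(x)$$

is a polynomial in $s$. It tends to $0$ at infinity, so it is zero. Expanding the left side in powers of $1/s$, we see that all moments of $q\nu$ vanish. Hence $q\nu=0$, and $\nu$ is supported by the zeros of $q$. This contradicts step 1 and proves theorem 1. ■

For corollary 1, write $L=(L_1,\dots,L_N)$. By theorem 1, the $k$ functions $L^\alpha$, $|\alpha|\le D$, are linearly independent. Therefore $\det(L(u_i,v_i)^\alpha)$ is a real analytic function of $(u_i,v_i)_{i\le k}$ that is not identically zero. It is nonzero almost everywhere, and in particular somewhere in $U^k$. Lemma 1 gives the second statement. Together with the Weierstrass theorem, it also gives the first. ■

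### C. Proof of theorem 2

We may take $\sigma$ logistic. We consider the two cases separately.

**1. The series diverges.** For integers $a\ge0$, put

$$A_a(v)=\int_0^\infty\frac{y^a}{a!}\,\sigma(v-y)\,dy=\int_{-\infty}^v\frac{(v-z)^a}{a!}\,\sigma(z)\,dz .$$

These are the polylogarithms $-\mathrm{Li}_{a+1}(-e^v)$, which are known to be algebraically independent (see [16]). We recall the monodromy argument.

The function $A_a$ is a polynomial plus the integral from $0$ to $v$, so it continues analytically along any path that avoids the poles of $\sigma$. All these poles have residue $1$. Take a loop based at $0$ that winds $n_0,\dots,n_r$ times around $r+1$ poles $p_0,\dots,p_r$, and not around the others. It changes $A_a(0)$ by $2\pi\mathrm i\sum_jn_j(-p_j)^a/a!$. By the Vandermonde determinant, a polynomial relation between $A_0,\dots,A_r$ must then hold on a translate of the integer span of a basis of $\mathbb C^{r+1}$. The polynomial is therefore zero.

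Now let $m$ be a finite signed measure on $K_B$ that annihilates all functional MLP with weights in $M_1$. By the Hahn–Banach and Riesz theorems, it is enough to show that $m=0$. By [12], $m$ annihilates $g\mapsto\langle f,g\rangle^d$ for all $f\in M_1$ and $d\ge0$. For $d\ge1$, define

$$\kappa(x_1,\dots,x_d)=\int g(x_1)\cdots g(x_d)\,dm(g).$$

This function is smooth and symmetric on $[0,1]^d$, and $|\partial^\alpha\kappa|\le\|m\|\prod_iB_{\alpha_i}$.

Take $f(x)=\sigma(v-ux)$, fix $v$ and let $u\to+\infty$. Fubini's theorem, the substitution $y=ux$, Taylor's formula and the bound $\sigma(v-y)\le e^{v-y}$ give, for each $r$,

$$0=\int_{[0,u]^d}\kappa(y/u)\prod_i\sigma(v-y_i)\,dy=\sum_{|\alpha|\le r}\frac{\partial^\alpha\kappa(0)}{u^{|\alpha|}}\prod_iA_{\alpha_i}(v)+O(u^{-r-1}).$$

Hence $\sum_{|\alpha|=r}\partial^\alpha\kappa(0)\prod_iA_{\alpha_i}=0$ for every $r$. Two multi-indices give the same monomial in the $A_a$ only when they differ by a permutation, and then their coefficients are equal by symmetry. Algebraic independence thus implies $\partial^\alpha\kappa(0)=0$ for all $\alpha$.

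Under condition (4), the Denjoy–Carleman theorem [14, theorem 1.3.8] states the following: a smooth function $\varphi$ on $[0,1]$ with $|\varphi^{(j)}|\le CB_j$ and $\varphi^{(j)}(0)=0$ for all $j$ is identically zero. Applying it to $\kappa$ and its derivatives, one variable at a time, we get $\kappa=0$.

So $m$ annihilates all polynomials in the point values of $g$. These are dense in $C(K_B)$ by the Stone–Weierstrass theorem, and $m=0$.

**2. The series converges.** We build a functional $\Psi$ of degree four for lemma 2. After rescaling the inputs, we may assume $B_0=1$.

*An identity on $M_1$.* Let $\Delta_f(x_1,\dots,x_4,t)$ be the determinant whose row $i$ is

$$\big(1,\ f(x_i),\ f(x_i+t),\ f(x_i)f(x_i+t)\big).$$

Let $f=c_0+c_1\sigma(ux+v)$ and $y_i=e^{ux_i+v}$. Multiply row $i$ by $(1+y_i)(1+e^{ut}y_i)$. Its entries become the values at $y_i$ of four polynomials of degree at most two, which do not depend on $i$. These polynomials are linearly dependent, so $\Delta_f=0$.

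For $f_0(x)=x^2$ and $t=1/2$, the functions $1$, $x^2$, $(x+t)^2$ and $x^2(x+t)^2$ are linearly independent. So $\Delta_{f_0}$ is nonzero at some point $(x^0,1/2)$ with $x^0\in(0,1/2)^4$. Fix a cube centered at this point, with half side $\eta_0$, on which $\Delta_{f_0}$ does not vanish and all the $x_i$ and $x_i+t$ lie in $(0,1)$.

*The inputs.* Put $\beta_j=B_{j-1}/B_j$ and

$$\Omega(\xi)=\prod_{j\ge1}\max(1,\beta_j|\xi|).$$

This function is finite and nondecreasing in $|\xi|$, and $\Omega(\xi)\ge|\xi|^j/B_j$ for all $j\ge0$. For $l\ge0$, let

$$e_l(x)=\frac{\cos(\pi lx)}{\omega_l},\qquad\omega_l=2(1+l)^2\,\Omega(\pi l).$$

Then $\sum_l\|e_l^{(j)}\|_\infty\le B_j$ for all $j$, so the set $K_0$ of lemma 2 is contained in $K_B$.

*Smoothing the identity.* We use the classical infinite convolution of [14, section 1.3]. Let $\delta_j=\min(3\beta_j,\eta)$, where $\eta>0$ is so small that $5\sum\delta_j<\eta_0$. Let $Z$ be a sum of independent random variables consisting, for each $j$, of five uniform variables on $[-\delta_j,\delta_j]$. Since $\delta_j=3\beta_j$ for all but finitely many $j$, the characteristic function $\phi$ of $Z$ satisfies

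$$|\phi(\xi)|\le\prod_j\max(1,\delta_j|\xi|)^{-5}\le C\,\Omega(3\xi)^{-5}. \tag{8}$$

Obtain $(X_1,\dots,X_4,Y)$ from $(x^0,1/2)$ by adding an independent copy of $Z$ to each coordinate, and set

$$\Psi(f)=\mathbb E\,\Delta_f(X_1,\dots,X_4,Y).$$

Then $\Psi$ vanishes on $M_1$, and $\Psi(f_0)\ne0$.

*Summability.* It remains to put $\Psi$ in the form required by lemma 2. Expanding the determinant, $\Psi(f)$ is a signed sum of 24 terms $J(f,f,f,f)$, where

$$J(f_1,f_2,f_3,f_4)=\mathbb E\big[f_1(X_a)\,f_2(X_b+Y)\,f_3(X_c)\,f_4(X_c+Y)\big]$$

and $a,b,c$ are distinct. For $f_j(x)=e^{\mathrm i\pi l_jx}$ with $l\in\mathbb Z^4$, independence gives

$$|J|=\big|\phi(\pi l_1)\,\phi(\pi l_2)\,\phi(\pi(l_3+l_4))\,\phi(\pi(l_2+l_4))\big|.$$

One of the integers $l_1$, $l_2$, $l_3+l_4$, $l_2+l_4$ has absolute value at least $|l|_\infty/3$. By equation 8, $|J|\le C\,\Omega(\pi|l|_\infty)^{-5}$. The same bound holds for the value $J_l$ of $J$ at the four functions $\cos(\pi l_jx)$.

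The cosine coefficients of a continuous function $f$ are the bounded numbers $\epsilon_l\omega_l\langle f,e_l\rangle$, where $\epsilon_0=1$ and $\epsilon_l=2$ otherwise. Fejér's theorem and dominated convergence give

$$J(f,f,f,f)=\sum_{l\in\mathbb N^4}J_l\prod_{j=1}^4\epsilon_{l_j}\omega_{l_j}\langle f,e_{l_j}\rangle .$$

The coefficient of $\prod_j\langle f,e_{l_j}\rangle$ is $O\big((1+|l|_\infty)^8/\Omega(\pi|l|_\infty)\big)$. This is summable, because $\Omega$ grows faster than any power. Lemma 2 applies with $d=4$ and completes the proof. ■

### D. Proof of theorem 3

The first two parts adapt classical facts about secant varieties of curves: their dimension count and Sylvester's catalecticant determinant.

**1.** Let $N=\dim E\le2h$. By [12], the functions $L_1,\dots,L_N$ are linearly independent. Choose $N$ points $(u,v)$ at which the values of $L$ form a basis of $\mathbb R^N$, and a polynomial curve $w(s)$ through these points. The components of $\ell(s)=L(w(s))$ are analytic and linearly independent, so their Wronskian is nonzero at some point $s_0$.

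For distinct $s_1,\dots,s_h$ close enough to $s_0$, the vectors $\ell(s_j)$ and $\ell'(s_j)$ span $\mathbb R^N$. Otherwise, there would be unit vectors $y$ for which $y\cdot\ell$ has $2h\ge N$ zeros, counted with multiplicity, arbitrarily close to $s_0$. Rolle's theorem and compactness would then give a unit vector orthogonal to $\ell(s_0),\dots,\ell^{(N-1)}(s_0)$, which is impossible.

The map $(c_j,s_j)_{j\le h}\mapsto\sum c_j\ell(s_j)$ is therefore a submersion at a point where all $c_j$ equal $1$. Thus $\lambda(M_h)$ has nonempty interior, no nonzero polynomial vanishes on it, and lemma 1 applies.

**2.** Let $\psi(x)=\prod_{i\le n}(x_i(1-x_i))^{2h}$, and let $e_l=\partial_1^l\partial_2^{2h-l}\psi$ for $0\le l\le2h$. The derivatives of $\psi$ of order less than $2h$ vanish on the boundary of the cube. Hence, for smooth $f$,

$$\langle f,e_l\rangle=\int\psi\;\partial_1^l\partial_2^{2h-l}f\,dx.$$

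Testing with the monomials $x_1^lx_2^{2h-l}$ shows that the $2h+1$ polynomials $e_l$ are linearly independent.

For $f$ as in equation 2, we get $\langle f,e_l\rangle=\sum_{j\le h}C_j\,u_{j1}^l\,u_{j2}^{2h-l}$, where $C_j$ does not depend on $l$. The Hankel matrix $(\langle f,e_{l+l'}\rangle)_{0\le l,l'\le h}$ is then a sum of $h$ matrices of rank at most one, so its determinant $\Psi(f)$ is zero. For $f_0=x_1^hx_2^h$, the matrix is antidiagonal and invertible. Lemma 2 applies with $d=h+1$.

**3.** One implication is clear, since $M_h$ is contained in the larger set. Conversely, assume that $M_h$ is not universal on $E$. By lemma 1, a nonzero homogeneous polynomial $P$ vanishes on $\lambda(M_h)$.

Fix a unit vector $\theta$. The images under $x\mapsto\theta\cdot x$ of the measures $g\mu$, $g\in E$, form a space of absolutely continuous measures. Let $\nu_1,\dots,\nu_r$ be a basis of this space. There is a matrix $A$ such that

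$$\lambda\big(\varphi(\theta\cdot x)\big)=A\Big(\int\varphi\,d\nu_j\Big)_{j\le r}$$

for all continuous $\varphi$. Suppose that $y\in\mathbb R^N$ satisfies $P\big(y+\lambda(\sigma(u\,\theta\cdot x+v))\big)=0$ for all real $u,v$. Theorem 1, applied to the densities of the $\nu_j$, shows that the polynomial $z\mapsto P(y+Az)$ is zero. Hence $P\big(y+\lambda(\varphi(\theta\cdot x))\big)=0$ for all continuous $\varphi$.

Replacing the $h$ neurons one at a time in this way, we find that $P\circ\lambda$ vanishes on all sums $\sum_{j\le h}\varphi_j(\theta_j\cdot x)$. By lemma 2, this set is not universal on $E$. ■

### E. Proof of proposition 1

**1.** In each case, integration by parts shows that every function $z^j\sigma(z)$ has a primitive that is a polynomial in $z$ and in two fixed functions $\varphi_1,\varphi_2$. These functions are:

- $\operatorname{erf}z$ and $e^{-z^2}$ for $\operatorname{erf}$;
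- $\arctan z$ and $\log(1+z^2)$ for $\arctan$;
- $\operatorname{erf}(z/\sqrt2)$ and $e^{-z^2/2}$ for GELU.

For $u\ne0$,

$$\int_0^1x^l\sigma(ux+v)\,dx=u^{-l-1}\int_v^{u+v}(z-v)^l\sigma(z)\,dz$$

is thus a rational function of six quantities: $u$, $v$ and the values of $\varphi_1,\varphi_2$ at $v$ and at $u+v$.

Counting the coefficients $c_j$, the moments of order $0,\dots,7h+1$ of $f\in M_h$ are $7h+2$ rational functions of $7h+1$ quantities. They therefore satisfy a nonzero polynomial equation. By continuity, the equation also holds when some $u_j$ is zero. We apply lemma 2 to a nonzero homogeneous component.

**2.** The $3h+2$ values $f(0),\dots,f(3h+1)$ are rational functions of the $3h+1$ quantities $c_0$, $c_j$, $e^{u_j}$ and $e^{v_j}$. We conclude in the same way. ■
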